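\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Approximation Schemes and NP-Hardness for\\ Shared Processor Scheduling of Multiprocessor Jobs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ weighted divisible jobs, each of which runs on a private processor and may simultaneously use any number of $m$ shared processors that charge individual fees. The goal is to maximize the total weighted overlap. Dereniowski and Kubiak gave an algorithm with approximation ratio $1/2+1/(4(m+1))$, and asked whether this ratio can be improved and what the complexity of the problem is. We answer both questions. We obtain the ratio $1-\eps$ in time $2^{O(\eps^{-2}\log^3(1/\eps))}(nm)^{O(1)}$, and also in time $(m/\eps)^{O(m)}n^{O(1)}$. The first algorithm is an efficient polynomial-time approximation scheme for arbitrary $m$, and the second is a fully polynomial one for every fixed $m$. We then prove that the problem is NP-hard already for a single shared processor. When $m$ is a part of the input, it is strongly NP-hard and has no fully polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
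\end{abstract}

\section{Introduction}

A company can finish an order sooner by passing a part of it to subcontractors, who work in parallel with the company's own facility. The time saved is called the \emph{overlap}. Each unit of overlap has a value that depends on the order and a price that depends on the subcontractor. Since the subcontractors serve many companies, one has to decide which orders they take, in what sequence, and how many of them work on each order.

These decisions interact, because an order that waits for a subcontractor is meanwhile being processed in-house, and less of it is left to pass on. Take one free subcontractor, an order of size $12$ and weight $5$, and an order of size $16$ and weight $6$. Serving the shorter order first gives overlaps $6$ and $5$, worth $60$ in total. The opposite sequence gives overlaps $8$ and $2$, worth $58$. If a third order of size $21$ and weight $5$ is served after these two, then the totals become $85$ and $85.5$, and the preference is reversed.

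This paper shows that such interactions make the problem NP-hard even with one subcontractor. It also shows that they are limited enough to allow approximation to any fixed accuracy in polynomial time, whatever the number of subcontractors.

\subsection{Related Work and Applications}

Vairaktarakis and Aydinliyim~\cite{VA07} studied one shared processor and equal weights, and showed that it is optimal to serve the jobs from the shortest to the longest. Hezarkhani and Kubiak~\cite{HK15} extended this to preemptive schedules. These papers and~\cite{V13} are motivated by subcontracting in supply chains. Similar models arise for divisible loads in distributed computing~\cite{BGR03}.

Weights were introduced by Dereniowski and Kubiak. In~\cite{DK16} they proved strong NP-hardness for the \emph{SP} mode, in which each job may use only one of the shared processors and the number of these processors is a part of the input. In~\cite{DK17} they gave a $1/2$-approximation for a single shared processor and left the complexity of that case open.

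The closest work is their paper~\cite{DK18} on the \emph{MP} mode, in which a job may use many shared processors at once. This is the mode studied here. They proved that some optimal schedule is \emph{synchronized}: the jobs take turns on the shared processors, and each of them finishes there at the same moment as on its private processor. They also gave a polynomial algorithm for instances in which shorter jobs have larger weights, and a strongly polynomial algorithm for all instances with ratio
\[\alpha=\frac12+\frac1{4(m+1)}\le\frac58 .\]
They asked for the complexity of the problem and whether $\alpha$ is best possible, both for $m=1$ and in general. We know of no later progress on these questions.

We use several existing ideas. For one shared processor, the recurrences~\eqref{eq:tu}, the effect of deleting a job and the bilinear form~\eqref{eq:bilinear} appear in~\cite{DK16}, as does the use, in a reduction, of instances for which every job order is feasible. Rounding geometrically and associating each job with a bounded number of time intervals follows the approach of Afrati et al.~\cite{A99}. The rounding of profits is that of Ibarra and Kim~\cite{IK75}, and our dynamic program over subsets of a moving window resembles that of Balas~\cite{B99}. Encoding \textsc{Partition} by a square in binary variables is standard, see for instance Badics and Boros~\cite{BB98}.

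\subsection{Problem Formulation}

An instance has a set $\jobs$ of $n$ jobs with processing times $p_j$ and weights $w_j$, and shared processors $\cM_1,\ldots,\cM_m$ with costs $c_1\le\cdots\le c_m$. All these numbers are non-negative rationals.

A schedule $\cS$ gives each job finitely many open time intervals, called \emph{pieces}, on the shared processors. Let $e_{jl}$ be the total length of the pieces of $j$ on $\cM_l$. The rest of $j$ runs on its private processor in the interval $(0,C_j)$, where $C_j=p_j-\sum_l e_{jl}$. The schedule is \emph{feasible} if the pieces on each shared processor are disjoint and all pieces of $j$ lie in $(0,C_j)$. Pieces of one job on different processors may be simultaneous. We maximize the \emph{total weighted overlap}
\[\varSigma(\cS)=\sum_{j\in\jobs}\sum_{l=1}^m e_{jl}(w_j-c_l),\]
and write $\OPT$ for the optimum.

Deleting pieces or increasing processing times keeps a schedule feasible, since it only lengthens private intervals. In particular, jobs with $p_j=0$ or $w_j\le c_1$ can be left on their private processors, and we assume that there are none.

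\subsection{Outline}

Our main result is the following. Running times count arithmetic operations and comparisons, performed on numbers whose length is polynomial in the input length and $1/\eps$.

\begin{theorem}\label{thm:main}
For every instance and every $\eps\in(0,1/2]$, a feasible schedule with total weighted overlap at least $(1-\eps)\OPT$ can be computed
\begin{enumerate}[label={\normalfont(\roman*)},nosep]
\item in time $2^{O(\eps^{-2}\log^3(1/\eps))}(nm)^{O(1)}$, and
\item in time $(m/\eps)^{O(m)}n^{O(1)}$.
\end{enumerate}
\end{theorem}

By part (i), the ratio $\alpha$ of~\cite{DK18} can be replaced by any constant below $1$, for all $m$ at once, and the algorithm is still strongly polynomial. Part (ii) is a fully polynomial-time approximation scheme (FPTAS) for each fixed $m$. The next theorem shows that, unless $\mathrm{P}=\mathrm{NP}$, part (ii) cannot be strengthened to an exact polynomial algorithm and part (i) cannot be strengthened to an FPTAS.

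\begin{theorem}\label{thm:hard}
Maximizing the total weighted overlap is
\begin{enumerate}[label={\normalfont(\roman*)},nosep]
\item NP-hard for every fixed $m\ge1$, in particular for $m=1$ and $c_1=0$;
\item strongly NP-hard if $m$ and the costs are a part of the input, and in that case it has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

The two modes coincide for $m=1$, so Theorem~\ref{thm:hard}(i) also answers the question of~\cite{DK17}.

Section~\ref{sec:seq} restates the problem in terms of job sequences and rounds the input. Sections~\ref{sec:eptas} and~\ref{sec:fptas} prove the two parts of Theorem~\ref{thm:main}, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{A Sequencing Formulation}\label{sec:seq}

\subsection{Optimal Sequences}

Let $a(j,k)=\sum_{l=1}^k(w_j-c_l)$ be the \emph{rate} at which job $j$ earns when it runs on the $k$ cheapest shared processors. A \emph{sequence} is a list $\sigma=((j_1,k_1),\ldots,(j_r,k_r))$ of \emph{entries}, with distinct jobs $j_i$ and \emph{widths} $k_i\in\{1,\ldots,m\}$. Write $a_i=a(j_i,k_i)$. Put $t_0=0$ and $u_r=0$, and define
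\begin{equation}\label{eq:tu}
t_i=t_{i-1}+\frac{p_{j_i}-t_{i-1}}{k_i+1},\qquad
u_{i-1}=u_i+\frac{a_i-u_i}{k_i+1},\qquad
F(\sigma)=\sum_{i=1}^r a_i(t_i-t_{i-1}).
\end{equation}
We call $F(\sigma)$ the \emph{value} of $\sigma$, and its $i$-th term the \emph{contribution} of entry $i$. Note that $t_i$ is an increasing function of $t_{i-1}$, and $u_{i-1}$ is an increasing function of $u_i$.

The sequence is \emph{proper} if $t_0<t_1<\cdots<t_r$. In that case we run $j_i$ on $\cM_1,\ldots,\cM_{k_i}$ in $(t_{i-1},t_i)$. Since
\begin{equation}\label{eq:amount}
k_i(t_i-t_{i-1})=p_{j_i}-t_i,
\end{equation}
we have $C_{j_i}=t_i$. So this is a feasible schedule with total weighted overlap $F(\sigma)$.

\begin{lemma}\label{lem:delete}
Let $\sigma'$ be obtained from a sequence $\sigma$ by deleting entry $i$. Then
\[F(\sigma)-F(\sigma')=\frac{(p_{j_i}-t_{i-1})(a_i-u_i)}{k_i+1}.\]
If $\sigma$ is proper, then so is $\sigma'$.
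\end{lemma}
\begin{proof}
The total contribution of entries $i+1,\ldots,r$ is an affine function of $t_i$ with slope $-u_i$. This follows by backward induction, because $u_{i-1}=(a_i+k_iu_i)/(k_i+1)$. The deletion removes the contribution $a_i(t_i-t_{i-1})$, and it lets the later entries start from $t_{i-1}$ instead of $t_i$. The net loss is $(a_i-u_i)(t_i-t_{i-1})$, as claimed. If $\sigma$ is proper, then no remaining entry starts later than it did, so each still starts before its processing time.
\end{proof}

\begin{lemma}\label{lem:repair}
Suppose that, for some $s\in\{0,\ldots,r\}$, a sequence $\sigma$ satisfies $t_0<\cdots<t_s$ and $a_i\ge u_i$ for all $i>s$. Then some proper sequence has value at least $F(\sigma)$.
\end{lemma}
\begin{proof}
If $\sigma$ is not proper, then $p_{j_i}\le t_{i-1}$ for some $i>s$. By Lemma~\ref{lem:delete}, deleting entry $i$ does not decrease the value. It leaves $t_0,\ldots,t_s$ unchanged. As $u_i\le u_{i-1}$, it does not increase the number $u_l$ of any remaining entry $l$. So the hypothesis still holds, and we repeat.
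\end{proof}

The first assertion of the next lemma follows from the synchronization theorem of~\cite{DK18}. We include a short proof of it by duality.

\begin{lemma}\label{lem:opt}
Some proper sequence $\sigma$ has value $\OPT$. It can be chosen so that:
\begin{enumerate}[label={\normalfont(\alph*)},nosep]
\item $a_i>u_{i-1}>u_i\ge0$ for each entry $i$;
\item for each entry $i$, the width $k_i$ maximizes $(a(j_i,k)-u_i)/(k+1)$ over $k\in\{1,\ldots,m\}$;
\item if a job $j$ is not in $\sigma$ and $p_j>t_i$, where $0\le i\le r$, then $a(j,k)\le u_i$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cS$ be any feasible schedule, and number the jobs so that $C_1\le\cdots\le C_n$. Put $v_n=0$ and, for $j=n,\ldots,1$,
\[\gamma_j=\max\Bigl\{0,\ \max_k\frac{a(j,k)-v_j}{k+1}\Bigr\},\qquad v_{j-1}=v_j+\gamma_j .\]
Then $a(j,k)-k\gamma_j\le v_{j-1}$ for all $j$ and $k$.

Consider a time $t$. Let $B(t)$ be the set of indices of the busy shared processors, and let $j(l)$ be the job on $\cM_l$. If $k=|B(t)|\ge1$, let $j$ maximize $w_j-\gamma_j$ among these jobs. Since $C_j>t$,
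\[\sum_{l\in B(t)}(w_{j(l)}-\gamma_{j(l)}-c_l)\le a(j,k)-k\gamma_j\le v_{j-1}=\sum_{j'\ge j}\gamma_{j'}\le\sum_{j':\,C_{j'}>t}\gamma_{j'}.\]
The outer inequality also holds when $B(t)$ is empty. Integration over $t$ gives
\[\varSigma(\cS)-\sum_j\gamma_j(p_j-C_j)\le\sum_j\gamma_jC_j,\]
that is, $\varSigma(\cS)\le\sum_j\gamma_jp_j$.

List the jobs with $\gamma_j>0$ in increasing order, each with a width that attains $\gamma_j$. If entry $i$ holds job $j$, then $u_i=v_j$ and $(a_i-u_i)/(k_i+1)=\gamma_j>0$. Deleting the first entry repeatedly, we see from Lemma~\ref{lem:delete} that this sequence has value $\sum_j\gamma_jp_j$. Lemma~\ref{lem:repair} with $s=0$ now gives a proper sequence of value at least $\varSigma(\cS)$. There are finitely many sequences, so the first assertion follows.

Let $\sigma$ be a shortest proper sequence of value $\OPT$. Lemma~\ref{lem:delete} gives $a_i>u_i$ for all $i$, which implies (a). If (b) fails, change $k_i$ to a better width. If (c) fails, insert $(j,k)$ after the first $i$ entries. Either change increases the value by Lemma~\ref{lem:delete}. Lemma~\ref{lem:repair}, with $s=i$ or $s=i+1$ respectively, then gives a proper sequence of value above $\OPT$, a contradiction.
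\end{proof}

\subsection{Rounding}\label{sec:round}

Both schemes will achieve the ratio $1-4\eps$ under the assumption that $1/\eps$ is an integer and $\eps\le1/8$. Theorem~\ref{thm:main} follows on replacing $\eps$ by $1/\lceil4/\eps\rceil$. Let $q=1+\eps$.

Let $\Omega=\bigcup_j[\eps p_j/2,p_j]$. Define a grid by $\tau_1=\min\Omega$ and $\tau_{s+1}=\min\{x\in\Omega:x\ge q\tau_s\}$, for as long as this set is non-empty. Each of the $n$ intervals contains at most $1+\log_q(2/\eps)$ grid points, so the grid has $S=O(n\eps^{-1}\log(1/\eps))$ points. The intervals $[\tau_s,q\tau_s)$ are disjoint and cover $\Omega$.

Round every processing time down to the grid, and let $\OPT'$ be the new optimum. Each processing time shrinks by a factor less than $q$. Dividing all time points of an optimal schedule by $q$ therefore shows that
\begin{equation}\label{eq:round}
\OPT'\ge\OPT/q .
\end{equation}
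Pieces that are feasible for the rounded instance are feasible for the original one. From here to the end of Section~\ref{sec:fptas}, $p_j$ denotes the rounded processing time. We have $[\eps p_j,p_j]\subseteq\Omega$.

The jobs with $p_j=\tau_h$ form \emph{class} $h$. We fix an order of all jobs by non-increasing weight, and \emph{heavier} always means earlier in this order.

\begin{observation}\label{obs:relabel}
Keep any subset of the entries of a proper sequence, with their time intervals and widths. In each class, assign the heaviest job to the earliest kept entry, the second heaviest job to the next one, and so on. The result is a feasible schedule whose total weighted overlap is at least the original total contribution of the kept entries.
\end{observation}
\begin{proof}
Jobs of one class have equal processing times, which gives feasibility. By~\eqref{eq:amount}, an entry $i$ of class $h$ contributes $w_{j_i}(\tau_h-t_i)$ minus a cost that does not depend on the job. The coefficients $\tau_h-t_i$ are positive and decrease along the sequence.
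\end{proof}

\section{Approximation Scheme for Any Number of Processors}\label{sec:eptas}

With many shared processors, a job may finish long before time $p_j$, so many classes may compete for the same time interval. However, an overlap of $(1-\eps)p_j$ is already possible for a job whose pieces end by time $\eps p_j$. We therefore give jobs deadlines, none of them much smaller than $\eps p_j$, and schedule the jobs in the order of deadlines. Each deadline then involves only a few classes. Let
\[N=\lceil\log_q(1/\eps)\rceil,\qquad \cN=\{0\}\cup\{\lceil q^i\rceil: i=0,1,\ldots,\lfloor\log_q n\rfloor\}.\]

A \emph{plan} consists of:
\begin{itemize}[nosep]
\item times $0=T_0\le T_1\le\cdots\le T_S$, where $T_s$ is a multiple of $\eps^2\tau_s$ and $T_s\le\tau_s$;
\item numbers $x_{sh}\in\cN$ for $1\le s<h\le\min\{S,s+N\}$, such that $\sum_sx_{sh}$ is at most the size of class $h$.
\end{itemize}
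A plan determines disjoint job sets $G_1,\ldots,G_S$. The set $G_s$ takes from each class $h$ the $x_{sh}$ heaviest jobs that are not in $G_1\cup\cdots\cup G_{s-1}$. The \emph{value of stage} $s$ is the maximum of $\sum_{j\in G_s}\sum_{l=1}^m(w_j-c_l)y_{jl}$ over all $y\ge0$ with
\begin{equation}\label{eq:transport}
\sum_{j\in G_s}y_{jl}\le T_s-T_{s-1}\quad(1\le l\le m),\qquad
\sum_{l=1}^my_{jl}\le p_j-\tau_s\quad(j\in G_s).
\end{equation}
The \emph{value of the plan} is the sum of the values of its stages.

\begin{lemma}\label{lem:plan}
Every plan gives a feasible schedule whose total weighted overlap equals the value of the plan. Some plan has value at least $(1-2\eps)\OPT'/q$.
\end{lemma}
\begin{proof}
Given a plan, place pieces of lengths $y_{jl}$, $j\in G_s$, one after another on $\cM_l$ in $(T_{s-1},T_s)$. By~\eqref{eq:transport} they fit, and $C_j\ge\tau_s\ge T_s$ for $j\in G_s$. This proves the first claim.

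For the second, take the sequence of Lemma~\ref{lem:opt} for the rounded instance. All its contributions are positive. Let $d_i=\max\{t_i,\eps p_{j_i}\}$, and assign entry $i$ to the stage $s$ with $\tau_s\le d_i<q\tau_s$. Let $h$ be the class of this entry. Since $d_i<p_{j_i}=\tau_h$, we have $s<h$. Since $\eps q^{h-s}\tau_s\le\eps\tau_h<q\tau_s$, we have $h\le s+N$.

Suppose that $x$ entries have stage $s$ and class $h$. Let $x_{sh}$ be the largest element of $\cN$ not exceeding $x$, so that $x_{sh}\ge x/q$. Among these $x$ entries keep the $x_{sh}$ with the largest contributions. Altogether the kept entries contribute at least $\OPT'/q$. Reassign the jobs as in Observation~\ref{obs:relabel}. Within a class the stage is non-decreasing along the sequence, so the kept entries of stage $s$ now hold exactly the jobs of $G_s$.

Let $\ell_s$ be the total length of the time intervals of the kept entries of stage $s$. The intervals of stages $1,\ldots,s$ are disjoint and lie in $(0,q\tau_s)$, so $\ell_1+\cdots+\ell_s\le q\tau_s$. Let $T_s$ be the least multiple of $\eps^2\tau_s$ that is at least $T_{s-1}+(1-2\eps)\ell_s$. Since $\tau_1+\cdots+\tau_s\le q\tau_s/\eps$,
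\[T_s\le(1-2\eps)q\tau_s+\eps q\tau_s=(1-\eps^2)\tau_s .\]
Thus we have defined a plan.

For each kept entry $i$, now holding job $j$, set $y_{jl}=(1-2\eps)(t_i-t_{i-1})$ for $l\le k_i$ and $y_{jl}=0$ for $l>k_i$. The first constraint in~\eqref{eq:transport} holds by the choice of $T_s$. The second holds because, by~\eqref{eq:amount},
\[\sum_ly_{jl}=(1-2\eps)(p_j-t_i)\le\min\{p_j-t_i,(1-\eps)p_j\}=p_j-d_i\le p_j-\tau_s .\]
These solutions have total value at least $(1-2\eps)\OPT'/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:plan} and~\eqref{eq:round}, a best plan has value at least $(1-2\eps)\OPT/q^2\ge(1-4\eps)\OPT$. We find one as a longest path in a graph with layers $0,\ldots,S$.

A node of layer $s$ records $T_s$ and all numbers $x_{s'h}$ with $s-N<s'\le s$. If class $h$ is available at stage $s+1$, then $h\ge s+2$, so no stage before $s+2-N$ can have used it. The node therefore determines how many jobs of this class have been taken. An arc to layer $s+1$ is a choice of $T_{s+1}\ge T_s$ and of numbers $x_{s+1,h}$ for which enough jobs remain. It determines $G_{s+1}$, and its length is the value of stage $s+1$. This value is the optimum of a transportation problem, which can be computed in strongly polynomial time~\cite{O93}. Paths from the single node of layer $0$ to layer $S$ correspond exactly to plans.

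A layer has at most $(\eps^{-2}+1)|\cN|^{N^2}$ nodes. Here $N=O(\eps^{-1}\log(1/\eps))$ and $|\cN|\le(2/\eps)\ln(2n)$. The exponential series gives $(\ln 2n)^{K}\le 2n\cdot K!$ for every integer $K\ge0$. Taking $K=N^2$ bounds the size of a layer by $2^{O(\eps^{-2}\log^3(1/\eps))}n$, and the running time follows.
\end{proof}

\section{A Fixed Number of Processors}\label{sec:fptas}

We now show that, at a small loss, the next job in a sequence can always be chosen among the $O(m\log(m/\eps))$ heaviest jobs whose processing times exceed the current time. A dynamic program can afford to remember which of these jobs have been used.

For a non-empty class $h$, let $W_h$ be the largest rate $a(j,k)$ of a job in the class. Put $\Gamma=\sum_h\tau_hW_h$, where the sum is over the non-empty classes.

\begin{lemma}\label{lem:gamma}
$\OPT'\le\Gamma\le2(m+1)\OPT'/\eps$.
\end{lemma}
\begin{proof}
In a proper sequence, the entries of class $h$ occupy disjoint subintervals of $(0,\tau_h)$, so they contribute at most $\tau_hW_h$. This gives the first inequality.

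For the second, run one job $j$ of each non-empty class $h$ at rate $W_h$ in the interval $\bigl(\frac{\tau_h}{q(m+1)},\frac{\tau_h}{m+1}\bigr)$. These intervals are disjoint. The pieces of $j$ have total length at most $m\tau_h/(m+1)$, so $C_j\ge\tau_h/(m+1)$ and the schedule is feasible. Its total weighted overlap is $\eps\Gamma/(q(m+1))$.
\end{proof}

Let $\rho=m/(m+1)$, and let $L$ be the least positive integer with $2(m+1)L\rho^L\le\eps^2$. Since $\rho\le e^{-1/(m+1)}$, we have $L=O(m\log(m/\eps))$. By Lemma~\ref{lem:gamma},
\begin{equation}\label{eq:L}
L\rho^L\Gamma\le\eps\,\OPT'\qquad\text{and}\qquad\rho^L<\eps/2 .
\end{equation}
The \emph{reduced} instance keeps the $L$ heaviest jobs of each class, or the whole class if it is smaller.

\begin{lemma}\label{lem:reduced}
The optimum of the reduced instance is at least $(1-\eps)\OPT'$.
\end{lemma}
\begin{proof}
Apply Observation~\ref{obs:relabel} to all entries of a proper sequence of value $\OPT'$. An entry $i$ of class $h$ satisfies $0<\tau_h-t_i\le\rho(\tau_h-t_{i-1})$. Hence all entries of this class after its $L$-th one lie in $((1-\rho^L)\tau_h,\tau_h)$. Deleting their pieces, for all classes, loses at most $\rho^L\Gamma\le\eps\,\OPT'$.
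\end{proof}

Number the jobs of the reduced instance so that $p_1\le\cdots\le p_{n'}$. Let $H_\ell$ consist of the $3L$ heaviest jobs among $\ell,\ldots,n'$, or of all of them if there are fewer. Then
\begin{equation}\label{eq:window}
H_\ell\setminus\{\ell\}\subseteq H_{\ell+1}\qquad(1\le\ell<n').
\end{equation}
A proper sequence is \emph{local} if all its rates are positive and there are indices $\ell_1\le\cdots\le\ell_r$ with $j_i\in H_{\ell_i}$ for all $i$.

\begin{lemma}\label{lem:local}
Some local sequence has value at least $(1-2\eps)\OPT'$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the sequence of Lemma~\ref{lem:opt} for the reduced instance. All $t_i$ and $u_i$ below refer to $\sigma$. \emph{Mark} an entry if at least $L$ later entries hold heavier jobs.

We first show that the marked entries can be deleted at a small loss. Let $i$ be marked, and let an entry $l>i$ hold a heavier job. Then $a(j_l,k_i)\ge a_i$, and Lemma~\ref{lem:opt}(b) gives $u_{l-1}-u_l\ge(a_i-u_l)/(k_i+1)$. Since $a_i>u_i>u_l$, it follows that
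\[a_i-u_{l-1}\le\rho(a_i-u_l).\]
For every other $l>i$ we have $a_i-u_{l-1}\le a_i-u_l$. Starting from $u_r=0$, we obtain $a_i-u_i\le\rho^La_i$.

Delete the marked entries from the first to the last. When entry $i$ is deleted, the entries after it are still present, so its number $u_i$ is unchanged. By Lemma~\ref{lem:delete} the sequence stays proper and loses at most $\rho^Lp_{j_i}a_i$. Each class has at most $L$ jobs, so the total loss is at most $L\rho^L\Gamma$. By~\eqref{eq:L} and Lemma~\ref{lem:reduced}, the remaining sequence has value at least $(1-2\eps)\OPT'$.

It remains to show that this sequence is local. Let $i$ be unmarked, put $t=t_{i-1}$, and let $\ell_i$ be the least index with $p_{\ell_i}>t$. These indices are non-decreasing in $i$, and $j_i\ge\ell_i$. We count the jobs $j$ that are heavier than $j_i$ and have $p_j>t$.
\begin{itemize}
\item All of them are in $\sigma$. Otherwise $a(j,k_i)\ge a_i>u_{i-1}$ would contradict Lemma~\ref{lem:opt}(c).
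\item Fewer than $L$ of them come after entry $i$, because $i$ is unmarked.
\item At most $L$ of them have $p_j\le qt$, because $(t,qt]$ contains at most one grid point.
\item Fewer than $L$ of them come before entry $i$ and have $p_j>qt$. This is clear if $t=0$, so let $t>0$. Each such entry $l$ satisfies $qt-t_l\le\rho(qt-t_{l-1})$, and no entry before $i$ increases the distance to $qt$. With $L$ such entries we would get $\eps t=qt-t_{i-1}\le\rho^Lqt$, contrary to~\eqref{eq:L}.
\end{itemize}
So there are fewer than $3L$ such jobs, and $j_i\in H_{\ell_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Form an acyclic graph whose nodes are the pairs $(\ell,U)$ with $1\le\ell\le n'$ and $U\subseteq H_\ell$. For each $j\in H_\ell\setminus U$ and each $k$ with $a(j,k)>0$, an arc labeled $(j,k)$ leads from $(\ell,U)$ to $(\ell,U\cup\{j\})$. For $\ell<n'$, an unlabeled arc leads from $(\ell,U)$ to $(\ell+1,U\setminus\{\ell\})$, which is a node by~\eqref{eq:window}. A job leaves $U$ only when $\ell$ passes its index, so the labels on a path have distinct jobs. Every local sequence is the list of labels of a path from $(1,\emptyset)$.

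Let $\theta=\eps^2\Gamma/(2(m+1)n)$, so that $n\theta\le\eps\,\OPT'$. The \emph{score} of a sequence is $\sum_i\lfloor a_i(t_i-t_{i-1})/\theta\rfloor$. The score of a local sequence is a non-negative integer not exceeding $\Gamma/\theta=2(m+1)n/\eps^2$.

Process the nodes in topological order, starting with the empty sequence at $(1,\emptyset)$. Pass each stored sequence unchanged along the unlabeled arc. Extend it along an arc labeled $(j,k)$ whenever $p_j$ exceeds its end time. For each node and each score, store only one arriving sequence with the smallest end time. All stored sequences are local.

Follow the path of the sequence from Lemma~\ref{lem:local}. We claim that at each of its nodes some stored sequence ends no later than the current prefix and has at least the same score. This holds by induction: a job that starts earlier can still be appended, it ends earlier by~\eqref{eq:tu}, and its contribution $a(j,k)(p_j-t)/(k+1)$ is larger. Consequently some stored sequence has value at least
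\[(1-2\eps)\OPT'-n\theta\ge(1-3\eps)\OPT'\ge(1-4\eps)\OPT.\]
There are at most $8^Ln$ nodes, and the work per node is polynomial in $n$, $m$ and $1/\eps$. Finally, $8^L=(m/\eps)^{O(m)}$.
\end{proof}

\section{Computational Complexity}\label{sec:hard}

No rounding is used in this section. By Lemma~\ref{lem:opt}, it suffices to compare proper sequences.

\subsection{A Single Shared Processor}

Let $m=1$ and $c_1=0$, so that a sequence is just a list $(j_1,\ldots,j_r)$ of jobs. By~\eqref{eq:tu}, $t_i=\sum_{l\le i}2^{l-i-1}p_{j_l}$. For a fixed list, the value is a bilinear function of the vectors $p$ and $w$:
\begin{equation}\label{eq:bilinear}
F(p,w)=\frac12\sum_{i}p_{j_i}w_{j_i}-\frac12\sum_{l<i}(2^lp_{j_l})(2^{-i}w_{j_i}).
\end{equation}
We use this notation for arbitrary real vectors. If $\one$ is the all-ones vector, then
\begin{equation}\label{eq:ones}
F(\one,\one)=1-2^{-r},\qquad F(\one,y)=\sum_i2^{-i}y_{j_i},\qquad F(x,\one)=\sum_i2^{i-r-1}x_{j_i}.
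\end{equation}

We will take $p$ and $w$ to be large constant vectors perturbed by vectors $x$ and $y$. The part of the value that is linear in the perturbation is an assignment problem, which we design so that its optimal solutions encode subsets. The quadratic part $F(x,y)$ then measures how balanced the subset is.

We reduce from \textsc{Partition}, which is NP-complete~\cite{GJ79}: given positive integers $s_1,\ldots,s_z$ with sum $2Q$, decide whether some of them sum to $Q$. Let $n=3z$ and $\Lambda=2^n$. Call $2^i$ the \emph{coordinate} of position $i$. For $g=1,\ldots,z$, \emph{gadget} $g$ owns the positions $2g-1$, $2g$ and $n+1-g$, whose coordinates are
\[A_g=2^{2g-1},\qquad B_g=2A_g,\qquad D_g=2^{n+1-g}.\]
All positions of later gadgets lie between the second and the third position of gadget $g$. Define
\[\mu_g=\frac{(\Lambda+1)s_g}{2D_g+3A_g},\qquad \lambda_g=6\mu_g-\frac{s_g}{A_g}.\]
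Both numbers are positive, since $D_g\le\Lambda$. They satisfy
\begin{equation}\label{eq:mulambda}
A_g(6\mu_g-\lambda_g)=s_g,\qquad \lambda_gA_g+\mu_g(2D_g-3A_g)=\Lambda s_g .
\end{equation}

Gadget $g$ has three jobs $(g,1)$, $(g,2)$, $(g,3)$, with which we associate the polynomials
\begin{align*}
\psi_{g,1}(\xi)&=-\lambda_g(\xi-A_g)(\xi-B_g),\\
\psi_{g,2}(\xi)&=-\mu_g(\xi-B_g)(\xi-D_g),\\
\psi_{g,3}(\xi)&=\mu_g(\xi-A_g)(\xi-D_g).
\end{align*}
Let $R=1+\max|\psi_j(2^i)|$, where the maximum is over all jobs $j$ and positions $i$, and let
\[Z_g(\xi)=R\sum_{g'<g}(\xi-B_{g'}-1)(D_{g'}-1-\xi).\]
For a job $j$ of gadget $g$, define $x_j$, $v_j$ and $y_j$ by
\[f_j(\xi)=Z_g(\xi)+\psi_j(\xi)=x_j\xi^2+v_j\xi+y_j .\]

For $\beta\in\{0,1\}^z$, define a permutation $\pi_\beta$ of all jobs as follows. The coordinates $A_g,B_g,D_g$ receive the jobs $(g,1),(g,2),(g,3)$ if $\beta_g=0$, and the jobs $(g,3),(g,1),(g,2)$ if $\beta_g=1$.

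\begin{lemma}\label{lem:linear}
The permutations of all $n$ jobs that maximize $\sum_i(2^ix_{j_i}+2^{-i}y_{j_i})$ are exactly the permutations $\pi_\beta$.
\end{lemma}
\begin{proof}
The sum equals $\sum_i2^{-i}f_{j_i}(2^i)-\sum_jv_j$, and the last term is constant. The difference $Z_{g+1}-Z_g$ is at most $-R$ at the coordinates of gadgets $1,\ldots,g$, and at least $R$ at the coordinates of the other gadgets. Hence, if $\xi$ is a coordinate of gadget $g$, then $Z_{g'}(\xi)\le Z_g(\xi)-R$ for all $g'\ne g$. So $f_j(\xi)<Z_g(\xi)$ for all jobs $j$ of other gadgets.

Each of $\psi_{g,1},\psi_{g,2},\psi_{g,3}$ vanishes at two coordinates of gadget $g$ and is negative at the third. Thus $f_j(\xi)\le Z_g(\xi)$ for every job $j$, with equality exactly when $j$ belongs to gadget $g$ and $\xi$ is a root of $\psi_j$. The permutations that attain equality at all positions are the $\pi_\beta$.
\end{proof}

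\begin{lemma}\label{lem:quadratic}
There are numbers $\kappa,h_1,\ldots,h_z$, computable in polynomial time, such that each permutation $\pi_\beta$ satisfies
\[F(x,y)=\kappa+\sum_gh_g\beta_g-\frac{\Lambda}{4}\Bigl(\sum_gs_g\beta_g-Q\Bigr)^2 .\]
\end{lemma}
\begin{proof}
Write $\hat x_i=2^ix_{j_i}$ and $\hat y_i=2^{-i}y_{j_i}$. Switching $\beta_g$ from $0$ to $1$ changes these numbers only at the positions of gadget $g$. The changes are as follows, with the subscript $g$ omitted. The totals come from~\eqref{eq:mulambda}.
\[
\begin{array}{c|ccc|c}
 & \text{at }A & \text{at }B & \text{at }D & \text{total}\\ \hline
\hat x & A(\mu+\lambda) & 2A(\mu-\lambda) & -2\mu D & -\Lambda s\\
\hat y & \mu D+2\lambda A & \mu D-\lambda A & -3\mu A & \Lambda s
\end{array}
\]
As $\beta_g^2=\beta_g$, the sum $\sum_{l<i}\hat x_l\hat y_i$ is a multilinear polynomial of degree at most two in $\beta$. Let $g<g'$. The first two positions of gadget $g$ precede all positions of gadget $g'$, and its third position follows them. So the coefficient of $\beta_g\beta_{g'}$ is
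\[A_g(3\mu_g-\lambda_g)\cdot\Lambda s_{g'}+(-\Lambda s_{g'})(-3\mu_gA_g)=A_g(6\mu_g-\lambda_g)\Lambda s_{g'}=\Lambda s_gs_{g'}.\]
The first sum in~\eqref{eq:bilinear} does not depend on $\beta$. Therefore $F(x,y)+\frac\Lambda4(\sum_gs_g\beta_g-Q)^2$ is affine on $\{0,1\}^z$. Its coefficients are found by evaluating it at the zero vector and at the unit vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
We cancel the terms $h_g\beta_g$ by a further perturbation of the weights. Let $\eta_{(g,1)}=2A_gh_g$, and let $\eta_j=0$ for the other jobs. By~\eqref{eq:ones}, the permutation $\pi_\beta$ satisfies
\begin{equation}\label{eq:eta}
F(\one,\eta)=\sum_g(2h_g-h_g\beta_g).
\end{equation}
Let $X$ be the least positive integer that bounds all $|x_j|$, $|y_j|$ and $|\eta_j|$. Let $K$ be $2^n$ times the product of the denominators of all $x_j$ and $y_j$. Put $E=2^{n+2}X^2$ and $M=10KE$. The instance is
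\[p_j=M+x_j,\qquad w_j=2^{n+1}M+y_j+\eta_j/M .\]
These numbers are positive and can be computed in polynomial time.

If the recurrence for $t_i$ is run with $x$ in place of $p$, then $|t_i|\le X$ and $|t_i-t_{i-1}|\le X$. In our instance, therefore, $t_i-t_{i-1}\ge2^{-i}M-X>0$, and every sequence is proper. By bilinearity, a sequence of $r$ jobs has value $M^2\Phi_2+M\Phi_1+\Phi_0+\Phi_{-1}/M$, where
\begin{align*}
\Phi_2&=2^{n+1}(1-2^{-r}), & \Phi_1&=2^{n+1}F(x,\one)+F(\one,y),\\
\Phi_0&=F(x,y)+F(\one,\eta), & \Phi_{-1}&=F(x,\eta).
\end{align*}
The same bounds give $|\Phi_1|\le(2^{n+1}+1)X$ and $|\Phi_0|,|\Phi_{-1}|\le(n+1)X^2$. So all three are at most $E$.

If $r<n$, then $\Phi_2$ is smaller by at least $2$ than for $r=n$. Since $2M^2>2ME+4E$, an optimal sequence contains all jobs. For $r=n$, the number $\Phi_1$ is the sum in Lemma~\ref{lem:linear}, and it is a multiple of $1/K$. Since $M/K>4E$, an optimal sequence is one of the $\pi_\beta$.

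The number $Y=M^2\Phi_2+M\Phi_1+\kappa+2\sum_gh_g$ is the same for all $\pi_\beta$. By Lemma~\ref{lem:quadratic} and~\eqref{eq:eta}, the value of $\pi_\beta$ differs from
\[Y-\frac\Lambda4\Bigl(\sum_gs_g\beta_g-Q\Bigr)^2\]
by at most $E/M\le1/10$. As $\Lambda\ge8$, we have $\OPT\ge Y-1$ if and only if the \textsc{Partition} instance has a solution.

For a fixed $m>1$, add $m-1$ shared processors whose costs exceed all weights. This does not change the optimum.
\end{proof}

\subsection{Many Shared Processors}

We reduce from \textsc{3-Partition}: given positive integers $s_1,\ldots,s_{3z}$ with sum $zQ$ and $Q/4<s_j<Q/2$, decide whether they can be split into $z$ sets of sum $Q$. This problem is NP-complete even when $Q$ is bounded by a polynomial in $z$~\cite{GJ79}. Put
\[H=4(zQ)^3,\qquad P=z(H+Q),\qquad D=48P^5,\qquad\delta=1/D .\]
There are $3z$ \emph{items} with processing times $s_1,\ldots,s_{3z}$, and $z$ \emph{separators} with processing time $H$. Thus $n=4z$, and the total processing time is $P$. Job $j$ has weight
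\[w_j=p_j+\delta\varphi_j,\qquad\text{where }\ \varphi_j=-\frac{p_j^2}{2H}\in[-p_j/2,0].\]
There are $D^2$ shared processors of cost $0$. In addition, for each $g=1,\ldots,z$ there is a \emph{group} of $D$ shared processors of cost $\delta^2(P-b_g)$, where
\[b_g=g(H+Q)-H/2\in(0,P).\]

Call a sequence \emph{full} if it contains all jobs and all its widths are at least $D^2$.

\begin{lemma}\label{lem:full}
Every full sequence is proper and has $t_n\le\delta^2P$. Some full sequence has value $\OPT$.
\end{lemma}
\begin{proof}
Consider a sequence whose widths are all at least $D^2$. Since $\delta^2P<1\le p_j$ for all $j$, induction gives $0<t_i-t_{i-1}\le\delta^2p_{j_i}$ and $t_i\le\delta^2P$. This proves the first claim.

Now take the sequence of Lemma~\ref{lem:opt}. For $k\le D^2$, the expression in part (b) equals $w_{j_i}-(w_{j_i}+u_i)/(k+1)$, which increases strictly with $k$. So all widths are at least $D^2$, and $t_r<1$. Since $u_r=0<a(j,1)$ for every job $j$, part (c) with $i=r$ shows that no job is missing.
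\end{proof}

Given a full sequence, number the jobs by position and write $P_i=p_1+\cdots+p_i$. Let $f_{ig}\in[0,1]$ be the fraction of group $g$ used by entry $i$. Define
\begin{equation}\label{eq:G}
G=\sum_i\varphi_iP_i+\sum_g\sum_if_{ig}\,p_i(P_{i-1}-b_g).
\end{equation}

\begin{lemma}\label{lem:expand}
Let $Y=\sum_jw_jp_j-\frac{\delta^2}{2}\bigl(P^2+\sum_jp_j^2\bigr)$. Every full sequence $\sigma$ satisfies
\[|F(\sigma)-(Y-\delta^3G)|\le\delta^3/16 .\]
\end{lemma}
\begin{proof}
Let $\nu_i=\sum_gf_{ig}\le z$, so that $k_i=D^2(1+\delta\nu_i)$. The processors used by entry $i$ have total cost $\delta\sum_gf_{ig}(P-b_g)$. By~\eqref{eq:amount} and the identity $\sum_iw_it_i=\sum_i(t_i-t_{i-1})\sum_{l\ge i}w_l$,
\begin{equation}\label{eq:loss}
\sum_iw_ip_i-F(\sigma)=\sum_i(t_i-t_{i-1})(P-P_{i-1}+\delta V_i),
\end{equation}
where $V_i=\sum_{l\ge i}\varphi_l+\sum_gf_{ig}(P-b_g)$. We have $|V_i|\le zP\le P^2$, so the last factor in~\eqref{eq:loss} has absolute value at most $2P$. By~\eqref{eq:amount} and Lemma~\ref{lem:full},
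\[D^2(t_i-t_{i-1})=\frac{p_i-t_i}{1+\delta\nu_i}=p_i-\delta\nu_ip_i+e_i,\qquad|e_i|\le\delta^2(z^2p_i+P)\le\delta^2P^3 .\]
Hence $D^2$ times the $i$-th term on the right of~\eqref{eq:loss} differs from
\[p_i(P-P_{i-1})+\delta p_i\bigl(V_i-\nu_i(P-P_{i-1})\bigr)\]
by at most $\delta^2\nu_ip_i|V_i|+2P|e_i|\le3\delta^2P^4$. The displayed expressions sum to $\frac12(P^2+\sum_jp_j^2)+\delta G$. The errors sum to at most $3\delta^2P^5=\delta/16$. Multiplying by $\delta^2$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:squares}
Fix an order of all jobs, and let $X_g$ be the total processing time of the items before the $g$-th separator. The minimum of $G$ over the full sequences with this order is
\[G_0+\frac12\sum_g(X_g-gQ)^2-\zeta,\]
where $0\le\zeta\le1/8$ and $G_0=-\frac12\sum_g\bigl(g^2(H+Q)^2+gH^2\bigr)-\frac z2\sum_js_j^2$.
\end{lemma}
\begin{proof}
The expression~\eqref{eq:G} is minimized by setting $f_{ig}=1$ if $P_{i-1}<b_g$, and $f_{ig}=0$ otherwise. This choice is realized by widths, because the groups with the largest $b_g$ are the cheapest.

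Let $i_g$ be the position of the $g$-th separator, so that $P_{i_g}=gH+X_g$. Since $zQ<H/2$, we have $P_{i_g-1}<b_g<P_{i_g}$. Thus group $g$ is used exactly by the entries $i\le i_g$. Its terms in~\eqref{eq:G}, together with the term $\varphi_{i_g}P_{i_g}=-HP_{i_g}/2$, sum to
\[\frac12P_{i_g}^2-\frac12\sum_{i\le i_g}p_i^2-g(H+Q)P_{i_g}
=\frac12(X_g-gQ)^2-\frac12\bigl(g^2(H+Q)^2+gH^2\bigr)-\frac12\sum_{\text{items }i<i_g}p_i^2 .\]
Consider an item in position $i$ that is preceded by $e$ separators. It appears in the last sum for $z-e$ values of $g$. Its own term in~\eqref{eq:G} is $\varphi_iP_i=-ep_i^2/2-\zeta_i$, where $0\le\zeta_i\le p_i^2zQ/(2H)$. So it accounts for $-zp_i^2/2-\zeta_i$ in total. Finally, $\zeta=\sum_i\zeta_i\le(zQ)^3/(2H)=1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
An order with $X_g=gQ$ for all $g$ exists if and only if the \textsc{3-Partition} instance has a solution. By Lemma~\ref{lem:squares}, in that case some full sequence has $G\le G_0$, and otherwise all full sequences have $G\ge G_0+3/8$. By Lemmas~\ref{lem:full} and~\ref{lem:expand}, the two cases give
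\[\OPT\ge Y-\delta^3\Bigl(G_0+\frac1{16}\Bigr)\qquad\text{and}\qquad\OPT\le Y-\delta^3\Bigl(G_0+\frac5{16}\Bigr),\]
respectively. The number $m=D^2+zD$ is polynomial in $z$. Multiplying all weights and costs by $2HD^2$ scales the objective and turns all data into polynomially bounded integers. This proves strong NP-hardness.

Before this scaling, the two bounds differ by $\delta^3/4$, and $\OPT\le\sum_jw_jp_j\le P^2$. A $(1-\eps)$-approximation with $\eps=\delta^3/(8P^2)$ therefore distinguishes the two cases. Since $1/\eps$ is polynomial in $z$, an FPTAS would imply $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Conclusions and Open Problems}

Assuming $\mathrm{P}\ne\mathrm{NP}$, our results classify the approximability of the total weighted overlap in the \emph{MP} mode. For each fixed number of shared processors there is an FPTAS but no exact polynomial algorithm. For an arbitrary number there is an efficient polynomial-time approximation scheme but no FPTAS.

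Some questions remain. Our reduction for $m=1$ uses exponentially large numbers, and we do not know whether that case has a pseudo-polynomial algorithm. The FPTAS does not supply one, because the optimum may have an exponentially large denominator. Our second reduction needs many different costs, so an FPTAS for arbitrarily many shared processors of equal cost is not excluded. Finally, the schemes let a job run on several shared processors at once, and they do not cover the \emph{SP} mode for $m>1$.

\end{document}
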